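# Smoothing Parameter Selection for Exact Power in Testing of Regression Curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study bandwidth choice in the King–Hart–Wehrly test for equality of two regression curves, assuming normal errors, a common quasi-uniform design, and bandwidths in $[n^{\epsilon-1},n^{-\epsilon}]$. The bandwidth is selected by maximizing an estimate of the Chernoff exponent of the type II error. Exact power $\pi$ is measured on the scale $\rho=\{-2\log(1-\pi)\}^{1/2}$. For all alternatives, local or fixed, that obey mild bounds on size and roughness, the selected bandwidth loses $O_P(\sqrt{\log n})$ against the most powerful one. When the optimal $\rho$ is at most $n^{\epsilon/5}$, the loss is at most $\sqrt{2\log\log n}+O_P(1)$, and no selector can lower this worst case bound by a diverging amount. The same criterion gives a test of finite sample level $\alpha$. Its type II error exponent is asymptotically at least that of the best bandwidth whenever the latter exponent is of larger order than $\log\log n$.

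Key Words: Chernoff bound; Kernel estimator; Nonparametric test; Oracle inequality.

## 1. INTRODUCTION

A kernel test for comparing two regression functions needs a bandwidth, and the bandwidth with the largest power depends on the unknown functions. This article asks how closely the data can match that bandwidth. We test

$$H_0:f=g\quad vs\quad H_1:f\ne g \tag{1}$$

from observations

$$Y_{1i}=f(x_i)+e_{1i},\qquad Y_{2i}=g(x_i)+e_{2i},\qquad i=1,\dots,n, \tag{2}$$

with independent centered normal errors whose variance is constant within each group. King, Hart and Wehrly (1991) gave an exact size $\alpha$ test for each bandwidth $h$. We call it the KHW test, write $\pi(h)$ for its power, and let $h^{**}$ maximize $\pi$.

Kulasekera and Wang (1997), hereafter KW, select $h$ by maximizing an estimate of the shift in the mean of the statistic, divided by its null standard deviation. They search a window $[\underline c\,n^{-\delta},\bar c\,n^{-\delta}]$, so the order of the bandwidth is fixed in advance. Their Theorem 2.1 concerns the maximizer of this surrogate for power. Their Theorem 2.2 states that $\hat h_{KW}/h^{**}\to1$ in probability under the local alternatives $f-g=\nu/n^{1/2-\delta/4}$. They note that selection inflates the size, and they ask for a criterion that estimates the power itself. Subsample methods were proposed in Kulasekera and Wang (1998).

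Later selectors also rely on approximations to power. Doksum and Schafer (2006), Gretton et al. (2012) and Kübler et al. (2020) use signal to noise ratios, and Gao and Gijbels (2008) use Edgeworth expansions under local alternatives. Li (2025) derives limit laws for a cross-validated choice.

A second line of work combines the tests over many smoothing parameters (Spokoiny 1996; Horowitz and Spokoiny 2001; Baraud, Huet and Laurent 2003; Schrab et al. 2023; Hagrass and Sriperumbudur 2026). It bounds the separation at which a prescribed power is reached, at an iterated logarithmic cost. The sharp form of that cost for detection over smoothness classes is in Ingster and Suslina (2003, chap. 7). To our knowledge, neither line bounds the exact type II error exponent at a selected bandwidth against that at $h^{**}$, uniformly from local to fixed alternatives.

We prove such a bound, a testing analogue of the optimality of cross-validation (Stone 1984). The order of the bandwidth need not be specified, and $f-g$ need not be differentiable. For moderate signals we find the smallest possible worst case loss, up to a bounded additive term. We also remove the size inflation. Finally, we show that a new criterion and a signal strength condition are both needed: the KW selector can converge to the wrong multiple of $h^{**}$, and Theorem 2.2 of KW fails at exactly the local alternatives for which it is stated.

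Section 2 gives the selector and its optimality properties. Section 3 proves $\hat h/h^{**}\to1$ for two families of alternatives and compares the selector with that of KW. Section 4 contains a discussion, and all proofs are in the Appendix.

## 2. DATA BASED SMOOTHING PARAMETER FOR EXACT POWER

Let $D_i=Y_{1i}-Y_{2i}$ and $\mu_i=\mu(x_i)$, where $\mu=f-g$ may depend on $n$. We use the following assumptions, in which $C_0$, $\epsilon$, $M$ and the level $\alpha\in(0,1)$ are fixed.

$\mathcal A_1$: The kernel $K$ is a symmetric probability density of bounded variation that vanishes outside $[-1,1]$. We put $\kappa_2=\int K^2$ and $K_h=K(\cdot/h)/h$.

$\mathcal A_2$: $D\sim N(\mu,\gamma^2I)$, with $\gamma>0$ unknown.

$\mathcal A_3$: The design satisfies $0\le x_1<\dots<x_n\le1$, $\ 1/(C_0n)\le x_{i+1}-x_i\le C_0/n$, and $\max(x_1,1-x_n)\le C_0/n$.

$\mathcal A_4$: The bandwidth ranges over $H_n=[\underline h,\bar h]\subset[n^{\epsilon-1},n^{-\epsilon}]$, where $0<\epsilon<1/2$.

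$\mathcal A_5$: $\sum\mu_i^2\le M\gamma^2n$ and $\sum(\mu_{i+1}-\mu_i)^2\le M\gamma^2\sqrt n$.

Every window used by KW satisfies $\mathcal A_4$ for large $n$. Assumption $\mathcal A_5$ covers every fixed $\mu$ that has bounded variation or is Hölder continuous of order $1/4$, and all shrinking multiples of such functions.

### 2.1 THE SELECTION PROCEDURE

Divide $[0,1]$ into cells $S_1,\dots,S_n$ at the midpoints between design points. Let $W_h$ have $(j,i)$ entry $\int_{S_i}K_h(x_j-x)\,dx$, and put $B_h=W_h'W_h$. Define the symmetric matrix $R$ by

$$s^2=\frac1{2n}\sum_{i=1}^{n-1}(D_{i+1}-D_i)^2=\frac{D'RD}{n}.$$

The KHW test rejects when $D'B_hD/D'RD$ exceeds its exact critical value $c_\alpha(h)$. Thus

$$\pi(h)=P(D'A_hD>0),\qquad A_h=B_h-c_\alpha(h)R.$$

Differences of powers say little once the powers approach 1, so we compare bandwidths through

$$\rho(h)=[-2\log\{1-\pi(h)\}]^{1/2},\qquad \rho^*=\max_{H_n}\rho(h)=\rho(h^{**}).$$

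Up to a bounded term, $\rho$ is the positive part of the normal quantile $\Phi^{-1}(\pi)$.

For $t\ge0$ such that $I+tA_h$ is positive definite, put

$$L_{h,t}=tA_h(I+tA_h)^{-1},\qquad \Omega(h,t)=\log\det(I+tA_h)-\operatorname{tr}L_{h,t}.$$

The bound of Chernoff (1952) gives $1-\pi(h)\le e^{-\Delta(h,t)/2}$, where

$$\Delta(h,t)=-2\log E\exp\Big(-\frac{tD'A_hD}{2\gamma^2}\Big)=\frac{\mu'L_{h,t}\mu}{\gamma^2}+\log\det(I+tA_h). \tag{3}$$

This exponent is quadratic in $\mu$, so it is easy to estimate. We use

$$\hat\Delta(h,t)=\frac{D'L_{h,t}D}{s^2}+\Omega(h,t), \tag{4}$$

which would be unbiased if $s^2$ were replaced by $\gamma^2$. Call $t$ *admissible* if, in addition, $\Omega(h,t)\le D'D/s^2$. Define

$$\hat\rho(h)=\Big\{\max_{t\text{ admissible}}\hat\Delta(h,t)\Big\}^{1/2},$$

and let $\hat h$ be the smallest maximizer of $\hat\rho$ on $H_n$. All these maxima exist by continuity and compactness. The procedure does not use $M$ or a pilot bandwidth.

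The cost of searching over $H_n$ is

$$\ell_n=\big[2\log\{1+\log(\bar h/\underline h)\}\big]^{1/2}.$$

It is bounded on a KW window, and equals $\sqrt{2\log\log n}+o(1)$ when $H_n=[n^{\epsilon-1},n^{-\epsilon}]$. Below, $C$ denotes constants that depend only on $K,C_0,\epsilon,M$ and $\alpha$. In Section 3 and its proofs they may also depend on the fixed ingredients of the example.

**Theorem 2.1** *Under $\mathcal A_1$–$\mathcal A_5$ the following hold for every sequence of alternatives.*

*(i) With probability tending to 1, $\sup_{H_n}|\hat\rho-\rho|\le C\sqrt{\log n}$, and hence $\rho^*-\rho(\hat h)\le 2C\sqrt{\log n}$.*

*(ii) If $\rho^*\le n^{\epsilon/5}$, then $\rho^*-\rho(\hat h)\le\ell_n+O_P(1)$.*

*(iii) If $\rho^*/(1+\ell_n)\to\infty$, then*

$$\frac{\log\{1-\pi(\hat h)\}}{\log\{1-\pi(h^{**})\}}\to1\quad\text{in probability}.$$

### 2.2 A LOWER BOUND FOR ALL SELECTORS

**Theorem 2.2** *Assume $\mathcal A_1$–$\mathcal A_4$ and $\bar h/\underline h\to\infty$. Fix $p\ge1$, and let $z_n\to\infty$ with $z_n=o(\ell_n)$. For every selector $\tilde h\in H_n$, even one that uses $\gamma$, there are alternatives satisfying $\mathcal A_5$, with $\rho^*/\ell_n\to p$, under which*

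$$P\{\rho^*-\rho(\tilde h)\ge\ell_n-z_n\}\to1$$

*and $|\log(\tilde h/h^{**})|\to\infty$ in probability.*

**Remark 2.1** Since $z_n$ may diverge arbitrarily slowly, Theorem 2.1(ii) is sharp up to its bounded term. Since $p$ is arbitrary, no selector has property (iii) for all alternatives with $\rho^*$ above a fixed multiple of $\ell_n$.

### 2.3 TESTING WITH THE SAME DATA

The number $\pi(\hat h)$ is the power of the selected KHW test on a fresh sample. To select and test on one sample, we use the maximized criterion as the test statistic. It is unchanged when $D$ is rescaled, so its null distribution is free of $\gamma$ and can be simulated. Let $q_\alpha$ be its null $1-\alpha$ quantile, and reject $H_0$ when $\hat\rho(\hat h)>q_\alpha$.

**Theorem 2.3** *Under $\mathcal A_1$–$\mathcal A_5$ this test has size at most $\alpha$. For all large $n$,*

$$P\{\hat\rho(\hat h)\le q_\alpha\}\le\exp\Big[-\tfrac12\{\rho^*-C(1+\ell_n)\}_+^2\Big].$$

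*In particular, if $\rho^*/(1+\ell_n)\to\infty$, its type II error is at most $\{1-\pi(h^{**})\}^{1-o(1)}$.*

## 3. EXAMPLES

Convergence of $\hat h/h^{**}$ requires the maximum of the power to be well separated. We verify this for two families. In this section $x_i=(i-\frac12)/n$, $\ N_n=\sum\mu_i^2/\gamma^2$, and $\phi(\omega)=\int K(x)\cos(\omega x)\,dx$.

1. $\mathcal C_1$: $\mu=a_n\nu$ for a fixed nonzero Lipschitz function $\nu$. Put $b_n=\bar h$ and $\omega_1=\omega_2=1$.

2. $\mathcal C_2$: $\mu(x)=a_n\cos(x/b_n)$. We assume that $\omega\phi^4(\omega)$ and $\omega\phi^2(\omega)$ have unique maximizers $\omega_1$ and $\omega_2$ on $(0,\infty)$, and that $H_n$ contains $\omega_1b_n$ and $\omega_2b_n$.

The KW selector $\hat h_{KW}$ maximizes $\hat\Delta_1(h)=\sqrt h\,(D'B_hD-\kappa_2s^2/h)$ over $H_n$.

### 3.1 CONVERGENCE OF THE BANDWIDTH RATIO

**Theorem 3.1** *Assume $\mathcal A_1$–$\mathcal A_5$, and let $\mu$ belong to $\mathcal C_1$ or $\mathcal C_2$.*

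*(i) If $N_nb_n\to0$ and $\rho^*-\ell_n\to\infty$, then $h^{**}/b_n\to\omega_1$ and $\hat h/h^{**}\to1$ in probability. For bounded $\ell_n$, the second condition may be replaced by $N_n\sqrt{b_n}\to\infty$.*

*(ii) If $N_nb_n\to\infty$ and $N_nb_n^3\to0$, then $h^{**}/b_n\to\omega_2$ and $\hat h/h^{**}\to1$ in probability.*

*(iii) In $\mathcal C_2$, let $a_n/\gamma$ be a nonzero constant and let $nb_n^3\to0$. Then $\hat h_{KW}/h^{**}\to\omega_1/\omega_2\ne1$ in probability. Moreover, $\rho^*-\rho(\hat h_{KW})\ge b_n^{-1/2}/C$ with probability tending to 1.*

**Remark 3.1** For the uniform kernel, $\omega_1\approx0.845$ solves $\tan\omega=4\omega/3$, and $\omega_2\approx1.166$ solves $\tan\omega=2\omega$. Take $\mu(x)=\gamma\cos(\sqrt n\,x)$ and $H_n=[n^{-1/2}/2,\,2n^{-1/2}]$. The KW selector then loses at least a multiple of $n^{1/4}$ in $\rho$, whereas $\hat h$ loses $O_P(\sqrt{\log n})$.

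### 3.2 THE LOCAL ALTERNATIVES OF KW

**Proposition 3.2** *Assume $\mathcal A_1$ and $\mathcal A_2$. Let $H_n=[\underline c\,n^{-\delta},\bar c\,n^{-\delta}]$ with $0<\underline c<\bar c$ and $1/4<\delta\le1/2$. If the data come from $\mu=\nu/n^{1/2-\delta/4}$, with $\nu$ nonzero and Lipschitz, then $\hat h_{KW}/h^{**}$ does not tend to 1 in probability.*

At this signal strength the criterion stays random in the limit. If the alternative is multiplied by any $k_n\to\infty$ with $k_n=o(n^{\delta/4})$, Theorem 3.1(i) gives $\hat h/h^{**}\to1$.

## 4. CONCLUSION

Estimating the Chernoff exponent gives one criterion that follows the exact power for both weak and strong signals. The standardized mean does not, because the most powerful bandwidth depends on the size of the alternative as well as its shape.

The proofs use normal errors and a common design, as does the exact KHW test. They do not cover the other tests considered by KW. When $\rho^*>n^{\epsilon/5}$, the loss $O_P(\sqrt{\log n})$ is negligible relative to $\rho^*$, but we have not shown that its order is best possible. We have not studied small sample performance numerically.

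## 5. APPENDIX

Throughout, $n$ is large and bounds are uniform over $H_n$ and over $\mu$ satisfying $\mathcal A_5$. We often drop $h$ and $t$ from the notation. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. Put $c=c_\alpha(h)$, $\ell=\ell_n$, $\theta=\mu/\gamma$ and $Y=D/\gamma=\theta+Z$, and define

$$v=\sqrt2\|B\|_F,\qquad G_h=B/v,\qquad m(h)=\theta'G_h\theta,\qquad \xi_h=Z'G_hZ-\operatorname{tr}G_h.$$

The eigenvalues of $R$ are $2\sin^2(\pi j/2n)$, $0\le j<n$. Hence $0\le R\le2I$ and $\operatorname{tr}R=n-1$.

If $u_i$ are the eigenvalues of $tA$, then $\Omega=\sum\psi(u_i)$, where $\psi(u)=\log(1+u)-u/(1+u)$. Since $\psi'(u)=u/(1+u)^2$, the function $\Omega$ is nonnegative and nondecreasing in $t$.

**Lemma 1**

*(a) $\|B\|\le C$ and $\operatorname{tr}B\asymp v^2\asymp1/h$.*

*(b) For $h\le h'$, both $h\|B_h-B_{h'}\|_F^2$ and $\|G_h-G_{h'}\|_F^2$ are at most $C\log(h'/h)$. The correlation $\chi(h,h')=2\operatorname{tr}(G_hG_{h'})$ satisfies $0\le\chi\le\min\{1,C\sqrt{h/h'}\}$.*

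*(c) The $k$th largest eigenvalue $\beta_k$ of $B$ is at most $C(kh)^{-2}$, and $\log\det(I+tB)\le C\sqrt t/h$.*

*(d) $c\asymp1/(nh)$, $\ |\operatorname{tr}A|\le Cv$, and $2\|A\|_F^2=v^2\{1+O(n^{-\epsilon})\}$.*

*(e) There is a constant $\eta\in(0,1)$ such that, with $\bar t=(1-\eta)/(2c)$, we have $I+tA\ge\eta I$ on $[0,\bar t]$ and $\Omega(h,\bar t)>(M+2)n$.*

*Proof.* (a) The entries of $W$ lie in $[0,C/(nh)]$ and vanish for $|i-j|>Cnh$. Row sums lie in $[1/2,1]$ and column sums are bounded. Thus $\|W\|\le C$ and $\|B\|_F^2\le C\operatorname{tr}B\le C/h$. The matrix $B$ has at most $Cn^2h$ nonzero entries, and their sum is $\|W\mathbf 1\|^2\ge n/4$. The Cauchy–Schwarz inequality gives $\|B\|_F^2\ge1/(Ch)$.

(b) Bounded variation gives $\|K_h-K_{h'}\|_1\le C\log(h'/h)$. This bounds the absolute row sums of $W_h-W_{h'}$, whose entries are $O(1/(nh))$. Hence $\|W_h-W_{h'}\|_F^2\le Ch^{-1}\log(h'/h)$, and the first two bounds follow from (a). For the correlation, use $\operatorname{tr}(B_hB_{h'})\le\|B_h\|\operatorname{tr}B_{h'}$.

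(c) In the definition of $W$, move each evaluation point $x_j$ to the nearest of the points $(l-\frac12)/k$, $1\le l\le k$. The new matrix has rank at most $k$. Since $\|K_h(\cdot+a)-K_h\|_1\le C|a|/h$, its squared Frobenius distance from $W$ is at most $C/(kh^2)$. Therefore $k\beta_{2k}\le\sum_{i>k}\beta_i\le C/(kh^2)$. The determinant bound follows by comparing $\sum_k\log\{1+Ct/(kh)^2\}$ with an integral.

(d) Since $P(Z'AZ>0)=\alpha$, Chebyshev's inequality gives

$$|\operatorname{tr}B-c(n-1)|=|\operatorname{tr}A|\le C\|A\|_F\le C(h^{-1/2}+c\sqrt n).$$

So $c\asymp1/(nh)$. Then $\|A\|_F^2-\|B\|_F^2=-2c\operatorname{tr}(BR)+c^2\|R\|_F^2=O(1/(nh^2))$, which gives the other claims.

(e) The first claim follows from $A\ge-2cI$. Let $k=\lfloor n\sqrt\eta/4\rfloor$. The $2k$ smallest eigenvalues of $I-\bar tcR$ are at most $\eta+(\pi k/n)^2\le2\eta$. By (c) and (d), $\bar t\beta_{k+1}\le C/(\eta nh)\to0$. Weyl's inequality shows that $I+\bar tA$ has at least $k$ eigenvalues not exceeding $3\eta$. For small $\eta$, each contributes at least $1/(6\eta)$ to $\Omega$. Thus $\Omega(h,\bar t)\ge n/(25\sqrt\eta)$, and it suffices to take $\eta$ small. ∎

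The function $\Delta(h,\cdot)$ is concave by (3). Since $\alpha<1$, the matrix $A$ has a negative eigenvalue, so $\Delta\to-\infty$ at the right end of its domain. Let $t_h$ be the maximizer, and put

$$r(h)^2=\Delta(h,t_h),\qquad \sigma^2(h,t)=\|L\theta\|^2+\tfrac12\|L\|_F^2.$$

**Lemma 2** *We have $\log\det(I+tA)\le C$, $\ \Omega(h,t_h)\le r^2\le\|\theta\|^2+C$, and $t_h<\bar t$. Further,*

$$\Delta(h,t)\le2r^2-\tfrac12\eta^2\sigma^2(h,t)\qquad(0\le t\le\bar t), \tag{A1}$$

$$r\le\rho\le r+C. \tag{A2}$$

*Proof.* The Chernoff bound at $\theta=0$ gives $\log\det(I+tA)\le-2\log(1-\alpha)$. As $L\le I$, it follows that $r^2\le\|\theta\|^2+C$. Differentiation gives $\Delta-t\,\partial_t\Delta=\|L\theta\|^2+\Omega$. Hence $\Omega(h,t_h)\le r^2$, and Lemma 1(e) gives $t_h<\bar t$.

For $u\ge\eta-1$ and $\lambda=u/(1+u)$,

$$\frac{u/2}{1+u/2}-\frac\lambda2=\frac{\lambda^2}{4}\,\frac{1+u}{1+u/2}\ge\frac{\eta\lambda^2}4,$$

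$$\log(1+u/2)-\tfrac12\log(1+u)=-\tfrac12\log\Big\{1-\frac{u^2}{(2+u)^2}\Big\}\ge\frac{\eta^2\lambda^2}8.$$

Summing in an eigenbasis of $A$ gives $\Delta(h,t/2)-\Delta(h,t)/2\ge\eta^2\sigma^2/4$. This proves (A1), and in particular $\sigma(h,t_h)\le Cr$.

The left inequality in (A2) is the Chernoff bound. For the right one we use the classical tilting argument. A variable $U=\sum\{a_i(Z_i^2-1)+b_iZ_i\}$ has variance $\sum(2a_i^2+b_i^2)$ and fourth cumulant $48\sum(a_i^4+a_i^2b_i^2)$. If $EU^2=1$, then $EU^4\le15$, and Hölder's inequality gives $E|U|\ge15^{-1/2}$. Since $E|U|=2EU_-\le2P(U\le0)^{1/2}$, we get $P(U\le0)\ge1/60$. Chebyshev's inequality then gives $P(-11\le U\le0)\ge1/120$.

Let $Q=Y'AY$. If $t_h=0$, then $EQ\le0$, so $1-\pi\ge1/60$ and $\rho\le C$. Otherwise, tilt the law of $Y$ by $e^{-t_hQ/2}$. Under the tilted law, with expectation $\tilde E$, the coordinates of $Y$ in the eigenbasis are independent normals with means $\theta_i/(1+u_i)$ and variances $1/(1+u_i)$. Also $\tilde EQ=\partial_t\Delta(h,t_h)=0$, and the tilted variance of $t_hQ$ is at most $4\sigma^2/\eta\le Cr^2$. Therefore

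$$1-\pi=e^{-r^2/2}\,\tilde E\big[e^{t_hQ/2};\,Q\le0\big]\ge\tfrac1{120}e^{-r^2/2-Cr}.\qquad∎$$

**Lemma 3** *For $0\le t\le1$ and $\tau=tv/2$,*

$$|\Delta-2m\tau+\tau^2|\le C\tau+C\tau^2\{(m+\tau)/v+n^{-\epsilon}\}. \tag{A3}$$

*If $m=o(v)$, then $\rho=\{1+o(1)\}m+O(1)$. If $\min(\rho,m)\le n^{\epsilon/5}$, then $|\rho-m|\le C$.*

*Proof.* By $\mathcal A_5$ and Lemma 1, $c\,\theta'R\theta\le Cv$. Hence

$$\theta'A\theta=mv+O(v),\qquad \|A\theta\|^2\le C(1+m)v. \tag{A4}$$

For $t\le1$ we have $I+tA\ge I/2$. So $\theta'L\theta=t\theta'A\theta+O(t^2\|A\theta\|^2)$ and

$$\log\det(I+tA)=t\operatorname{tr}A-\tfrac12t^2\|A\|_F^2+O(t^3v^2).$$

With Lemma 1(d), this proves (A3).

Suppose $m\le c_1v$ for a small constant $c_1$, and let $C'$ be the constant in (A3). For $\tau\le4(m+C')$ the right side of (A3) is at most $C'\tau+e\tau^2$, where $e=C\{(1+m)/v+n^{-\epsilon}\}\le1/4$. So $\Delta<0$ at $\tau=4(m+C')$, and by concavity the maximum occurs earlier. Consequently

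$$\frac{(m-C'/2)_+^2}{1+e}\le r^2\le\frac{(m+C'/2)^2}{1-e}.$$

This gives $m\le2r+C$ and $|r-m|\le C(1+m^2/v+mn^{-\epsilon})$.

If instead $m>c_1v$, take $\tau=c_2v$ with $c_2$ small. Then (A3) gives $r^2\ge m\tau-3\tau^2\ge c_2^2v^2$. Both remaining claims now follow from (A2) and $v\ge n^{\epsilon/2}/C$. ∎

**Lemma 4**

*(a) Let $\mathcal G$ be a nonrandom set of symmetric matrices having an $n^{-2}$-net in $\|\cdot\|_F$ of size at most $n^C$. With probability $1-O(1/n)$, every $G\in\mathcal G$ satisfies*

$$|\theta'GZ|\le C\|G\theta\|\sqrt{\log n}+1,$$

$$|Z'GZ-\operatorname{tr}G|\le C\big(\|G\|_F\sqrt{\log n}+\|G\|\log n\big)+1.$$

*(b) $\sup_{H_n}|\xi_h|\le\ell+O_P(1)$. If $\ell$ is bounded, $\xi_h$ is asymptotically equicontinuous in $\log h$.*

*Proof.* For symmetric $G$ and $x>0$,

$$P\{|Z'GZ-\operatorname{tr}G|>\sqrt2\|G\|_Fx+\|G\|x^2\}\le2e^{-x^2/2}. \tag{A5}$$

This is Lemma 1 of Laurent and Massart (2000). Its proof applies to eigenvalues of either sign, because $-a-\frac12\log(1-2a)\le a^2/(1-2|a|)$ for $|a|<1/2$.

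For (a), apply (A5) and the normal tail bound on the net, with $x=C\sqrt{\log n}$. On the event $\|Z\|^2\le2n$, passing from the net to $\mathcal G$ changes each side by $O(1/n)$.

For (b), take a grid in $\log h$ with mesh $d_0=(1+\ell)^{-4}$. It has at most $2e^{\ell^2/2}(1+\ell)^4$ points. Since $\|G_h\|\le Cn^{-\epsilon/2}$, (A5) shows that for fixed $y\ge4$ the grid maximum of $|\xi_h|$ exceeds $\ell+y+1$ with probability at most $4e^{-y^2/2}$.

Now halve the mesh repeatedly. By Lemma 1(b) and (A5), increments between neighbors at stage $j$ have exponential tails with scale $C(2^{-j}d_0)^{1/2}$. The expectation of their largest absolute value is therefore at most $C(2^{-j}d_0)^{1/2}\{j+(1+\ell)^2\}$. The sum over $j$ is bounded, which proves the first claim. For bounded $\ell$, the tails of this sum give equicontinuity. ∎

**Proof of Theorem 2.1**

Put $V=\gamma^2/s^2$. By $\mathcal A_5$, $s^2/\gamma^2$ has mean $1+O(n^{-1/2})$ and variance $O(1/n)$. Also $\|Y\|^2=\|\theta\|^2+n+O_P(\sqrt n)$. So, with probability tending to 1,

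$$|V-1|\le\sqrt{(\log n)/n},\qquad \|\theta\|^2+n/2\le D'D/s^2\le(M+2)n.$$

By Lemmas 1(e) and 2, every $t_h$ is then admissible, and every admissible $t$ is below $\bar t$.

For $t\le\bar t$, the matrix $L=I-(I+tA)^{-1}$ is an $\eta^{-2}$-Lipschitz function of $tA=tB-tcR$ in Frobenius norm. Discretize $\log h$, $t\le Cn$ and $tc\le1/2$, and use Lemma 1(b). This shows that the matrices $L$, $L-tB$ and $G_h$ form a class covered by Lemma 4(a). We work on the intersection of its event with the one above.

(i) Let $X=2\theta'LZ+Z'LZ-\operatorname{tr}L$. Then

$$\hat\Delta-\Delta=VX+(V-1)(\theta'L\theta+\operatorname{tr}L). \tag{A6}$$

Here $\|L\|\le1/\eta$ and $|\theta'L\theta+\operatorname{tr}L|\le\|\theta\|\|L\theta\|+\sqrt n\|L\|_F\le C\sigma\sqrt n$. Hence

$$|\hat\Delta-\Delta|\le C(\sigma\sqrt{\log n}+\log n). \tag{A7}$$

Let $\hat t$ maximize $\hat\Delta(h,\cdot)$ over admissible $t$. Since $\hat\Delta(h,\hat t)\ge\hat\Delta(h,0)=0$, (A1) and (A7) give

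$$\sigma(h,\hat t)\le C(r+\sqrt{\log n}). \tag{A8}$$

Applying (A7) at $\hat t$ and at $t_h$ yields $|\hat\rho^2-r^2|\le C(r\sqrt{\log n}+\log n)$. So $|\hat\rho-r|\le C\sqrt{\log n}$, and (A2) completes (i).

(ii) By Lemma 3, $m=\rho+O(1)$ on $H_n$. Since $\|L\|_F\ge t\|A\|_F/(1+t\|A\|)$, (A8) forces $\hat tv\le Cn^{\epsilon/5}$. We may therefore restrict to $\tau=tv/2\le n^{\epsilon/4}$. All these $t$ are admissible, because $\Omega\le C\tau^2$.

In this range (A3) gives $\Delta=2m\tau-\tau^2+O(\tau)$. By (A4) and Lemma 1,

$$\|L\theta\|\le2t\|A\theta\|\le C\tau n^{-3\epsilon/20},$$

$$\|L-tB\|_F\le tc\|R\|_F+Ct^2v\le C\tau n^{-\epsilon/4}.$$

Lemma 4(a) now gives $X=2\tau\xi_h+O(1+\tau)$ and $|\xi_h|\le C\sqrt{\log n}$. Also $\theta'L\theta+\operatorname{tr}L=\Delta-\Omega=O(\tau n^{\epsilon/4})$. So (A6) becomes

$$\hat\Delta=2(m+\xi_h)\tau-\tau^2+O(1+\tau).$$

Maximizing over $\tau$ gives, uniformly in $h$,

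$$\hat\rho(h)=\{\rho(h)+\xi_h\}_++O(1). \tag{A9}$$

As $\hat\rho(\hat h)\ge\hat\rho(h^{**})$, we obtain $\rho^*-\rho(\hat h)\le\sup|\xi_h|+|\xi_{h^{**}}|+C$. The bandwidth $h^{**}$ is nonrandom, so $\xi_{h^{**}}$ has mean 0 and variance 1. Lemma 4(b) proves (ii).

(iii) Use (ii) for those $n$ with $\rho^*\le n^{\epsilon/5}$, and (i) for the others. In both cases $\rho(\hat h)/\rho^*\to1$ in probability. ∎

**Proof of Theorem 2.2**

We place priors at well separated scales, a device from Spokoiny (1996) and Ingster and Suslina (2003). Let $h_j=\underline he^{(j-1)\ell}$, $1\le j\le J$, be all such points in $H_n$. Then $J\ge e^{\ell^2/2}/(2\ell)$. Put $y=\ell-z_n/2$.

Under the $j$th prior, $\theta=\theta^{(0)}+\theta^{(j)}$. The summands are independent centered normal vectors with covariances $2(p-1)\ell\sum_iG_{h_i}$ and $2yG_{h_j}$. By Lemma 1(a) and geometric summation, the covariance $\Sigma$ of $\theta$ satisfies $\|\Sigma\|\le C\ell n^{-\epsilon/2}$ and $\operatorname{tr}\Sigma=o(\sqrt n)$.

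Apply Markov's inequality to $\|\theta\|^2$, and Lemma 4(a) to the matrices $\Sigma^{1/2}G_h\Sigma^{1/2}$. This gives a set $\Theta_j$, of prior probability tending to 1 uniformly in $j$, on which $\mathcal A_5$ holds and

$$\Big|m(h)-(p-1)\ell\sum_i\chi(h,h_i)-y\chi(h,h_j)\Big|\le2\qquad(h\in H_n).$$

Lemma 1(b) gives $\sum_i\chi(h,h_i)\le1+Ce^{-\ell/4}$, and $\chi(h_j,h_j)=1$. By Lemma 3, on $\Theta_j$,

$$\rho^*=(p-1)\ell+y+O(1),\qquad \rho(h)\le(p-1)\ell+C\ \text{ if }|\log(h/h_j)|\ge\ell/6. \tag{A10}$$

The sets $U_j=\{h:|\log(h/h_j)|<\ell/3\}$ are disjoint. By (A10), it suffices to find $j$ and $\theta\in\Theta_j$ with $P_\theta(\tilde h\in U_j)\to0$.

Let $P_j$ be the joint law of $(\theta^{(0)},Y)$ under the $j$th prior, and let $P_0$ be this law when $\theta=\theta^{(0)}$. If $\lambda_i$ are the eigenvalues of $2yG_{h_j}$, then $\sum\lambda_i^2=2y^2$. Under $P_j$, $\log(dP_j/dP_0)$ is distributed as $\frac12\sum\{\lambda_iZ_i^2-\log(1+\lambda_i)\}$. Its mean is at most $y^2/2\le\ell^2/2-\ell z_n/4$, and its variance is $y^2$. By Chebyshev's inequality,

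$$P_j(\tilde h\in U_j)\le64/z_n^2+e^{\ell^2/2-\ell z_n/8}P_0(\tilde h\in U_j).$$

The average over $j$ is at most $64/z_n^2+2\ell e^{-\ell z_n/8}\to0$. Choose $j$ at which the left side is no larger than its average. Since $\Theta_j$ has prior probability tending to 1, it contains the required $\theta$. ∎

**Proof of Theorem 2.3**

The size claim follows from scale invariance. At $\theta=0$, (A9) and Lemma 4(b) give $q_\alpha\le q:=\ell+C$, where we take $q\ge1$.

Fix $h=h^{**}$ and $t=t_h$, and let $u_i$ be the eigenvalues of $tA$. By (A2) we may assume that $d=q/r$ is below any given small constant, since otherwise the bound is trivial. Separating negative and positive eigenvalues, and using $A\le B$, $t\le Cnh$ and Lemma 1(c),

$$\Omega(h,dt)\le Cnd^2+\log\det(I+tB)\le Cnd^2+C\sqrt{n/h}\le n/2.$$

As $D'D/s^2\ge n/2$ always, $dt$ is admissible for every sample.

We have $Y'RY\le4Mn+4\|Z\|^2$. Also $Y'RY$ is stochastically larger than $\chi^2_{\lfloor n/2\rfloor}$, because $R$ has $\lfloor n/2\rfloor$ eigenvalues of at least 1. So, for a large constant $C_1$, we have $s^2/\gamma^2\in[1/C_1,C_1]$ except with probability at most $e^{-(M+1)n}$. Outside that exceptional event, acceptance implies

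$$Y'L_{h,dt}Y\le C_1q^2-\Omega(h,dt)/C_1. \tag{A11}$$

Put $\zeta=(1-d)/d$. Then $I+\zeta L_{h,dt}=(I+tA)(I+dtA)^{-1}$ is positive definite, and the Gaussian integral in (3) gives

$$-2\log Ee^{-\zeta Y'L_{h,dt}Y/2}=(1-d)\theta'L_{h,t}\theta+\sum_i\log\frac{1+u_i}{1+du_i}.$$

By Markov's inequality, the probability $P_1$ of (A11) satisfies

$$-2\log P_1\ge(1-d)r^2-\zeta C_1q^2+\sum_iF(u_i),$$

where $F(u)=d\log(1+u)-\log(1+du)+\zeta\psi(du)/C_1$.

We claim that $F(u)\ge-Cd\psi(u)$ for $u\ge\eta-1$. There is a constant $c_0>0$ with $\psi(x)\ge c_0\min(x,1)\log(1+x)$ for $x\ge0$. Let $u_0=2C_1/c_0$, and take $d\le\min(1/2,1/u_0)$. For $u\ge u_0$, the last term of $F$ is at least $\log(1+du)$, so $F(u)\ge0$. For $\eta-1\le u\le u_0$, we have $F(u)\ge d\{\log(1+u)-u\}\ge-Cd\psi(u)$. This proves the claim.

Since $\sum\psi(u_i)\le r^2$ by Lemma 2, we get $-2\log P_1\ge r^2-Cqr$. Because $r^2\le Mn+C$, the total acceptance probability is at most $2e^{-(r^2-Cqr)/2}$. The theorem follows from (A2) after enlarging $C$. ∎

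**Proof of Theorem 3.1**

Write $N=N_n$, $b=b_n$, $\omega=h/b$ and $w(h)=\theta'B_h\theta/N$. Let $w_0=1$ on $(0,1]$ for $\mathcal C_1$, and $w_0=\phi^2$ for $\mathcal C_2$. In both families $N\asymp na_n^2/\gamma^2$.

The matrix $W$ is now symmetric Toeplitz. Apart from $O(nh)$ boundary rows, each rescaled row is the step function $\bar K$ obtained by averaging $K$ over cells of width $1/(nh)$. It satisfies $\kappa_2-\|\bar K\|_2^2=\|K-\bar K\|_2^2=O(1/(nh))$. Boundary rows contribute $O(1)$ to each of the following traces. Hence, locally uniformly in $\lambda>0$,

$$h\operatorname{tr}B_h=\kappa_2+O\Big(h+\frac1{nh}\Big),\qquad h\operatorname{tr}(B_hB_{\lambda h})\to\int(K*K)(x)\,(K*K)(x/\lambda)\,\frac{dx}\lambda. \tag{A12}$$

In particular, $\sqrt h\,v$ tends to a positive constant $v_0$.

For $x_j\in[3h,1-3h]$, the $j$th coordinate of $B\mu-w_0(\omega)\mu$ is $O(|a_n|h)$ in $\mathcal C_1$. In $\mathcal C_2$ it is $O(|a_n|/(nb))$, because convolution with $K_h$ multiplies $\cos(x/b)$ by $\phi(\omega)$. The other $O(nh)$ coordinates are $O(|a_n|)$. Thus, for bounded $\omega$,

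$$\|B\theta-w_0(\omega)\theta\|^2\le CN\{b+(nb)^{-2}\}. \tag{A13}$$

Partial sums of $\cos(x_i/b)$ are $O(nb)$, and rows of $W$ have total variation $O(1/(nh))$. Summation by parts and Lemma 1(a) give $w(h)\le C\min(1,\omega^{-2})$ in $\mathcal C_2$. The same bound is immediate in $\mathcal C_1$. Since also $\phi(\omega)=O(1/\omega)$,

$$\sup_{H_n}\,(\sqrt\omega+\omega)\,|w(h)-w_0(\omega)|\to0. \tag{A14}$$

(i) Here $m/v\le CNb\,\omega w(h)\to0$ uniformly. Lemma 3 and (A14) give

$$\rho(h)=v_0^{-1}N\sqrt b\,\{\sqrt\omega\,w_0(\omega)+o(1)\}+O(1).$$

So $\rho^*\to\infty$ if and only if $N\sqrt b\to\infty$. In that case $\rho(h)/\rho^*\to1$ forces $\omega\to\omega_1$. In particular, $h^{**}/b\to\omega_1$.

The bound on $w$ also gives $m(h)\le C\rho^*\min(\omega,1/\omega)^{1/2}$. Thus $\rho\le C$ outside the nonrandom interval

$$H_n'=\{h\in H_n:|\log\omega|\le2\log\rho^*\}.$$

Parts (i) and (ii) of Theorem 2.1 show that $\rho(\hat h)\to\infty$ in probability. Hence, with probability tending to 1, $\hat h$ lies in $H_n'$ and equals the selector computed on $H_n'$. The search cost for $H_n'$ is $o(\rho^*)$. Theorem 2.1(iii), applied to $H_n'$, gives $\rho(\hat h)/\rho^*\to1$ in probability, which proves (i).

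(ii) Put $\Lambda(t)=-\log\det(I+tA)$ and

$$\Gamma(h)=N-r(h)^2=\min_t\{\theta'(I+tA)^{-1}\theta+\Lambda(t)\}.$$

We first bound $\Gamma$ from above at $h=\omega_2b$. Write $w_0=w_0(\omega_2)$ and take $t=\{Nh/(\kappa_2w_0)\}^{1/2}$, so that $t\to\infty$ and $tc\to0$. By Lemma 1(d) and (A12), $c(n-1)\sim\kappa_2/h$. Hence

$$\Lambda(t)\le-\log\det(I-tcR)\sim\kappa_2t/h.$$

The vector $e=A\theta-w_0\theta$ obeys the bound (A13), so $t\|e\|^2=o(N)$ because $Nb^3\to0$ and $N\le Mn$. From $(I+tA)\theta=(1+tw_0)\theta+te$,

$$\theta'(I+tA)^{-1}\theta=\frac N{1+tw_0}-\frac{t\,\theta'e-t^2e'(I+tA)^{-1}e}{(1+tw_0)^2}\sim\frac N{tw_0}.$$

Therefore

$$\Gamma(\omega_2b)\le\{2+o(1)\}\Big\{\frac{\kappa_2N}{b\,\omega_2w_0(\omega_2)}\Big\}^{1/2}. \tag{A15}$$

Now let $h\in H_n$ be any sequence with $\rho^*-\rho(h)=o(b^{-1/2})$. By (A2) and $r\le C\sqrt N$, we have $\Gamma(h)\le\Gamma(\omega_2b)+o(\sqrt{N/b})$. So $\Gamma(h)$ also obeys the bound (A15), which is $o(N)$.

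Take $t=t_h$. Jensen's inequality gives $\theta'(I+tA)^{-1}\theta\ge N/\{1+tw(h)\}$, and Lemma 2 gives $\Lambda\ge-C$. Hence $tw(h)\to\infty$ and $t\to\infty$. Concavity of $\log\det$, together with $2tc\le1$ and Lemma 1(c), yields

$$\begin{aligned}\Lambda(t)&\ge tc\operatorname{tr}\{R(I+tB)^{-1}\}-\log\det(I+tB)\\&\ge tc(n-1)-2\log\det(I+tB)=\{1+o(1)\}\kappa_2t/h.\end{aligned}$$

It follows that $\Gamma(h)\ge\{2+o(1)\}[\kappa_2N/\{b\,\omega w(h)\}]^{1/2}$. Comparing this with (A15) and using (A14), we conclude that

$$\rho^*-\rho(h)=o(b^{-1/2})\quad\Longrightarrow\quad h/b\to\omega_2. \tag{A16}$$

This applies to $h^{**}$. By Theorem 2.1(i), it also applies to $\hat h$ in probability.

(iii) By Lemma 4, both $\sqrt h\|WZ\|^2$ and $s^2/(\gamma^2\sqrt h)$ are $O_P(\sqrt n)$ uniformly on $H_n$. In contrast, $N\sqrt b/\sqrt n\to\infty$. By (A14), $\hat\Delta_1/(\gamma^2N\sqrt b)=\sqrt\omega\,\phi^2(\omega)+o_P(1)$ uniformly. Thus $\hat h_{KW}/b\to\omega_1$ in probability, while (ii) gives $h^{**}/b\to\omega_2$.

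At $\omega_1$ we have $\phi+4\omega\phi'=0$, and at $\omega_2$ we have $\phi+2\omega\phi'=0$. Since $\phi\ne0$ at both points, $\omega_1\ne\omega_2$. The lower bound on the loss follows from (A16), applied along subsequences. ∎

**Proof of Proposition 3.2**

Here $N\sqrt h\asymp1$. By (A12) and $\delta\le1/2$, we have $\sqrt h\{\operatorname{tr}B-\kappa_2s^2/(\gamma^2h)\}=o_P(1)$. Lemma 4(a) gives $\sqrt h\,\theta'BZ=o_P(1)$. Together with (A14), these show that uniformly on $H_n$,

$$\hat\Delta_1(h)/\gamma^2=N\sqrt h+v_0\xi_h+o_P(1).$$

Suppose that $\hat h_{KW}/h^{**}\to1$ in probability. The equicontinuity in Lemma 4(b) then gives $\{\max\hat\Delta_1-\hat\Delta_1(h^{**})\}/\gamma^2\to0$ in probability.

Let $h'$ be the endpoint of $H_n$ farther from $h^{**}$. Along a subsequence, $h'/h^{**}\to\lambda\ne1$. The function $K*K$ is not proportional to its dilation by $\lambda$, since their supports differ. So, by (A12), $\operatorname{Var}(\xi_{h'}-\xi_{h^{**}})$ has a positive limit. Because $\|G_{h'}-G_{h^{**}}\|\to0$, Lyapunov's theorem shows that this difference is asymptotically normal. Hence $\hat\Delta_1(h')>\hat\Delta_1(h^{**})+\gamma^2$ with probability bounded away from 0 along the subsequence, a contradiction. ∎

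## REFERENCES

Baraud, Y., Huet, S., and Laurent, B. (2003), "Adaptive Tests of Linear Hypotheses by Model Selection," *The Annals of Statistics*, 31, 225–251.

Chernoff, H. (1952), "A Measure of Asymptotic Efficiency for Tests of a Hypothesis Based on the Sum of Observations," *The Annals of Mathematical Statistics*, 23, 493–507.

Doksum, K.A., and Schafer, C.M. (2006), "Powerful Choices: Tuning Parameter Selection Based on Power," in *Frontiers in Statistics*, Imperial College Press, London.

Gao, J., and Gijbels, I. (2008), "Bandwidth Selection in Nonparametric Kernel Testing," *Journal of the American Statistical Association*, 103, 1584–1594.

Gretton, A., et al. (2012), "Optimal Kernel Choice for Large-Scale Two-Sample Tests," *Advances in Neural Information Processing Systems*, 25.

Hagrass, O., and Sriperumbudur, B.K. (2026), "Regularization vs. Convolution in Kernel-Based Hypothesis Testing," arXiv:2611.06778.

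Horowitz, J.L., and Spokoiny, V.G. (2001), "An Adaptive, Rate-Optimal Test of a Parametric Mean-Regression Model Against a Nonparametric Alternative," *Econometrica*, 69, 599–631.

Ingster, Yu.I., and Suslina, I.A. (2003), *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer, New York.

King, E.C., Hart, J.D., and Wehrly, T.E. (1991), "Testing the Equality of Two Regression Curves Using Linear Smoothers," *Statistics & Probability Letters*, 12, 239–247.

Kübler, J.M., Jitkrittum, W., Schölkopf, B., and Muandet, K. (2020), "Learning Kernel Tests Without Data Splitting," arXiv:2006.02286.

Kulasekera, K.B., and Wang, J. (1997), "Smoothing Parameter Selection for Power Optimality in Testing of Regression Curves," *Journal of the American Statistical Association*, 92, 500–511.

Kulasekera, K.B., and Wang, J. (1998), "Bandwidth Selection for Power Optimality in a Test of Equality of Regression Curves," *Statistics & Probability Letters*, 37, 287–293.

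Laurent, B., and Massart, P. (2000), "Adaptive Estimation of a Quadratic Functional by Model Selection," *The Annals of Statistics*, 28, 1302–1338.

Li, Y. (2025), "Data-Driven Tuning in Kernel Specification Tests: Selection Asymptotics, Validity, and Power," arXiv:2505.01161.

Schrab, A., Kim, I., Albert, M., Laurent, B., Guedj, B., and Gretton, A. (2023), "MMD Aggregated Two-Sample Test," *Journal of Machine Learning Research*, 24(194), 1–81.

Spokoiny, V.G. (1996), "Adaptive Hypothesis Testing Using Wavelets," *The Annals of Statistics*, 24, 2477–2498.

Stone, C.J. (1984), "An Asymptotically Optimal Window Selection Rule for Kernel Density Estimates," *The Annals of Statistics*, 12, 1285–1297.
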